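# Every Two-Sample Test Can Be Turned into a Kernel MMD Test, at a Cost Exponential in Its Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample tests lose power in high dimensions, even against "fair" alternatives whose KL divergence stays constant. We ask how much of this loss is due to the method, when the kernel may be chosen by any rule that, like the median heuristic, ignores the sample labels.

Suppose that some test succeeds on a class of alternatives with $n$ observations, each drawn from one of the two distributions by a fair coin. Suppose also that $n$ times the Jensen–Shannon divergence is at most $s$ on the class, where $s\ge1$. With no further assumption, we build from this test a Maximum Mean Discrepancy (MMD) permutation test that succeeds with $ne^{2s/3+O(\sqrt s)}$ observations, or with $ne^{s/2+O(\sqrt s)}$ if enough unlabeled data are also available. In particular, such MMD tests have dimension-free power whenever any test does.

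The exponent $1/2$ is optimal. The exponent $2/3$ is optimal at small levels when the type II error must be polynomially small. Distance correlation has no such property: it misses a fair Gaussian alternative that another test detects with a bounded sample, however its two distances are chosen from the respective marginal samples.

## 1 Introduction

A two-sample test decides from data whether two distributions $p$ and $q$ are equal. The kernel test of Gretton et al. [2012] estimates the MMD, the distance between the means of $p$ and $q$ in a feature space. Its kernel is commonly tuned on the pooled data, without looking at which point came from which sample. The median heuristic is the standard example. Whitening, rank transforms and unsupervised representations are others. We call such rules *blind*. They all keep the permutation test exact [Biggs et al., 2023].

Reddi et al. [2014] pointed out that the dimension-free estimation error of MMD does not give dimension-free power. They compared dimensions using *fair* alternatives, for which the information in one observation is held fixed. In their examples the population MMD decays with the dimension $d$ at every bandwidth considered, and so does the simulated power. They noted that a small MMD suggests low power without proving it.

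Their study leaves the cause of the decay open. The problem may be hard for every test, the median heuristic may be a poor rule, or every blind kernel may be inadequate. We separate these possibilities by comparing blind MMD tests with *all* tests, on arbitrary classes of distributions. The comparison is governed by the kind of quantity that fairness holds fixed. A test that consumes $s$ nats of information can be converted into a blind MMD test at a cost exponential in $s$, and the dimension plays no further role.

## 2 Summary of Contributions

**Small MMD and low power.** Ramdas et al. [2015], Gao and Shao [2023] and Yan and Zhang [2023] analyze the high-dimensional power of particular radial kernels under moment or independent-component assumptions. We allow any kernel and make no distributional assumption. If a test succeeds with $n$ observations carrying at most $s$ nats, then some bounded blind kernel has $\mathrm{MMD}^2\ge n^{-2}e^{-s-3\sqrt s}$ on average (Theorem 1). Hence if the worst-case MMD decays with $d$ for every such kernel, no test of any kind has dimension-free power (Corollary 1).

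The closest results we know are in learning theory. Daniely and Feldman [2019] and Malach et al. [2021] extract kernels from certain statistical query algorithms and from gradient descent. Vadhan [2017] and Kothari and Livni [2018] turn distinguishers into weak learners by a hybrid argument. We use a martingale form of that argument, and replace the true labels by random ones through a truncated change of measure like that of Chatterjee and Diaconis [2018].

**Turning a test into an MMD test.** Our main result, Theorem 2, uses $N$ labeled and $U\ge N$ unlabeled observations. Up to factors $e^{O(\sqrt s)}$ and logarithms of the error probabilities, it suffices that
$$N/n\ge e^{s/2}\qquad\text{and}\qquad (N/n)^2(U/n)\ge e^{2s}.$$
The construction combines Theorem 1 with the covariance regularization of Harchaoui et al. [2007] and Hagrass et al. [2024]. The latter prove minimax optimality over smoothness classes. Here the class and the competing test are arbitrary.

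**Optimality.** The first condition is needed even for nontrivial power, in close variants of the examples of Reddi et al. [2014] (Theorem 3). The second is needed at small levels if the type II error is to be $o(1/N)$ (Theorem 4). Similar exponents occur in closeness testing of discrete distributions [Bhattacharya and Valiant, 2015, Diakonikolas and Kane, 2016], where they constrain every test. In our examples other tests need only polylogarithmically many observations.

**Distance correlation (dCor).** Zhu et al. [2020] show that dCor mainly measures linear dependence in high dimensions. We show that no choice of distances from the marginal samples gives dCor an analogue of Theorem 2 (Theorem 5).

All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The Power of MMD with a Blind Kernel

Let $p,q$ be distributions on a measurable space $\mathcal X$. We test
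$$H_0:p=q\quad\text{against}\quad H_1:p\ne q.$$
Put $m=(p+q)/2$ and $u=d(p-q)/d(p+q)\in[-1,1]$. A *labeled observation* $(z,y)$ has $y$ uniform on $\{\pm1\}$, with $z\sim p$ if $y=1$ and $z\sim q$ otherwise. Equivalently, $z\sim m$ and $\mathbb E[y\mid z]=u(z)$. An *unlabeled observation* is a draw from $m$. All observations are independent. We use this sampling model throughout, so the two group sizes $N_+,N_-$ are random.

The information in one observation is the Jensen–Shannon divergence
$$J=\tfrac12KL(p,m)+\tfrac12KL(q,m)=\sum_{k\ge1}\frac{\int u^{2k}dm}{2k(2k-1)}.$$
It is at most $\min\{\log2,\ KL(p,q)/2\}$, and
$$\int u^2\,dm\le 2J.\tag{1}$$

A *test* on $n$ observations is a measurable map $\phi:\mathcal X^n\times\{\pm1\}^n\to[0,1]$. It *detects* $(p,q)$ if
$$\mathbb E_{p,q}\phi-\mathbb E_{m,m}\phi\ge\tfrac12 .$$
Level $1/4$ and power $3/4$ are enough for this.

Kernels have the form $k(z,z')=\langle\xi(z),\xi(z')\rangle$, for a measurable map $\xi$ into a separable Hilbert space, and $\mathrm{MMD}^2_k(p,q)=\|\mathbb E_p\xi-\mathbb E_q\xi\|^2$. A *blind MMD test* receives $N$ labeled and $U$ unlabeled observations. It chooses $k$ as any function, possibly randomized, of the $N+U$ points without their labels. With $K_{ij}=k(z_i,z_j)$, it computes
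$$\mathrm{MMD}_u^2=\sum_{\substack{i\ne j\\y_i=y_j=1}}\frac{K_{ij}}{N_+(N_+-1)}+\sum_{\substack{i\ne j\\y_i=y_j=-1}}\frac{K_{ij}}{N_-(N_--1)}-2\sum_{y_i=1,\,y_j=-1}\frac{K_{ij}}{N_+N_-}.$$
It rejects if at most a fraction $\alpha$ of the permutations of the labels give a value at least as large. It accepts if $\min(N_+,N_-)<2$. Every such test has level $\alpha$.

Tests that train a kernel or witness function on the labels [Liu et al., 2020, Ramdas, 2026] are not blind, but they can serve as the competing test $\phi$.

### 3.1 Relating MMD², Information and Sample Size

Fix a test $\phi$ and *anchor points* $a=(a_1,\dots,a_n)\in\mathcal X^n$. For $1\le t\le n$ and $w\in\{\pm1\}^{t-1}$, let
$$g_{t,w}(z)=\mathbb E_\varepsilon\big[\varepsilon_t\,\phi(a_1,\dots,a_{t-1},z,a_{t+1},\dots,a_n;\ w,\varepsilon_t,\dots,\varepsilon_n)\big],$$
where the $\varepsilon_i$ are independent uniform signs. This measures how the test responds to the label of $z$ when the other labels are invented. Collect these functions into the feature map
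$$\psi_a(z)=\Big(\frac{g_{t,w}(z)}{\sqrt{n2^{t-1}}}\Big)_{t,w}.$$
Since $|g_{t,w}|\le1/2$, we have $\|\psi_a(z)\|\le1/2$. For $s\ge1$ write
$$B=e^{s+3\sqrt s}.$$

**Theorem 1.** *The kernel $k_a(z,z')=4\langle\psi_a(z),\psi_a(z')\rangle$ satisfies $k_a(z,z)\le1$. For every $s\ge1$ and every pair with $nJ\le s$ that $\phi$ detects,*
$$\mathbb E_{a\sim m^n}\,\mathrm{MMD}^2_{k_a}(p,q)\ \ge\ \frac1{n^2B}.$$

The anchors are unlabeled observations, so $k_a$ is blind. The theorem follows from a more detailed statement, which we also need for the power analysis.

**Lemma 1.** *Let $a\sim m^n$, $S_a=\int\psi_a\psi_a^\top dm$ and $\Delta_a=\int\psi_a u\,dm$. Then $\mathbb E\operatorname{tr}S_a\le1/(4n)$. Under the hypotheses of Theorem 1, there are vectors $v_a$ with*
$$\mathbb E\langle v_a,\Delta_a\rangle\ge\tfrac14,\qquad\|v_a\|^2\le n^2B,\qquad\mathbb E\,v_a^\top S_av_a\le3ns.$$

### 3.2 Turning a Test into an MMD Test

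**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\phi$ be any test on $n$ observations, let $s\ge1$ and $\alpha,\beta\in(0,1/2]$, and put*
$$\bar n=C_0\,n\,s^4\log^3\frac1{\alpha\beta}.$$
*Suppose that*
$$U\ge N\ge\bar n\,B^{1/2}\qquad\text{and}\qquad N^2U\ge\bar n^3B^2.\tag{2}$$
*Then a single blind MMD test of level $\alpha$ has power at least $1-\beta$ against every pair with $nJ\le s$ that $\phi$ detects. Its kernel uses only the $U$ unlabeled observations.*

The two extreme choices in (2) are:

- **No extra data.** Take $N=U=\lceil\bar nB^{2/3}\rceil$, discarding the labels of half the sample.
- **Plentiful unlabeled data.** Take $N=\lceil\bar nB^{1/2}\rceil$ and $U=\lceil\bar nB\rceil$.

Informally, the labels carry $s$ nats, so about one invented labeling in $e^s$ is as useful as the true one. We then have about $e^s$ features, one of which is informative. A chi-squared test finds it with $e^{s/2}$ observations if the features are uncorrelated. The unlabeled data can decorrelate only their leading directions, and this gives the second condition in (2).

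**Corollary 1 (Dimension-free power).** *For each $d$, let $\mathcal C_d$ be any class of pairs of distributions on $\mathbb R^d$. The following are equivalent, where $n,\delta,N,U$ may not depend on $d$.*

1. *For some $n$, there are tests on $n$ observations with level $1/4$ under every null and power at least $3/4$ on $\mathcal C_d$.*
2. *For some $n$ and $\delta>0$, there are kernels $k_a$, indexed measurably by $a\in(\mathbb R^d)^n$, with $k_a(z,z)\le1$ and $\mathbb E_{a\sim m^n}\mathrm{MMD}^2_{k_a}\ge\delta$ on $\mathcal C_d$.*
3. *For all $\alpha,\beta\in(0,1/2]$ there are $N,U$ and blind MMD tests with level $\alpha$ and power at least $1-\beta$ on $\mathcal C_d$.*

Substituting $s=\kappa\log d$ in Theorems 1 and 2 gives the next statement.

**Corollary 2 (Polynomial decay).** *Fix $\kappa,\alpha,\beta$. Suppose that a test on $n=n_d$ observations detects every pair in $\mathcal C_d$, and that $nJ\le\kappa\log d$ on $\mathcal C_d$. Then a blind MMD test has level $\alpha$ and power $1-\beta$ on $\mathcal C_d$ with $N=U=n\,d^{2\kappa/3+o(1)}$. The kernel of Theorem 1 has average $\mathrm{MMD}^2$ at least $n^{-2}d^{-\kappa-o(1)}$.*

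For fair alternatives that some test detects with $O(\log d)$ observations, a polynomial cost is therefore the worst that a well-chosen blind kernel can incur.

### 3.3 Example: One Informative Coordinate

Fix any $p_0\ne q_0$ on $\mathbb R$, with mixture $m_0$ and divergence $J_0$. For example, take two shifted Gaussians, two shifted Laplace laws, or two Gaussians with different variances. Let $p_j$ and $q_j$ be the product distributions on $\mathbb R^d$ with $p_0$ and $q_0$ in coordinate $j$ and $m_0$ elsewhere.

These alternatives are fair, since $KL(p_j,q_j)=KL(p_0,q_0)$ for all $d$. They differ from those of Reddi et al. [2014] in using $m_0$ for the noise coordinates, so that unlabeled data do not reveal $j$.

**Theorem 3.** *For the pairs $(p_j,q_j)$, $1\le j\le d$, as $d\to\infty$:*

*(a) Some test with $nJ_0=\log d+O(\sqrt{\log d})$ has level $1/4$ under every null and power at least $3/4$ against each pair.*

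*(b) Every kernel with $k(z,z)\le1$ has $\frac1d\sum_j\mathrm{MMD}_k^2(p_j,q_j)\le8J_0/d$.*

*(c) For any $N$ and $U$, every blind MMD test of level $\alpha$ has power at most $\alpha+CN/\sqrt d$ against some pair.*

Part (b) is the usual orthogonality argument against kernel methods (see Kamath et al. [2020]). Part (c) needs no boundedness or normal approximation, so it also covers very small bandwidths.

Here $d=e^{s-O(\sqrt s)}$. Thus the exponent $1$ in Theorem 1 and the exponent $1/2$ in (2) cannot be lowered. At the level of these exponents, no fair alternatives are less favorable to the best blind kernel than these simple ones.

### 3.4 Example: One Informative Coordinate, Unknown Covariance

Let $\theta=1/\log d$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Choose an index $j$ and a matrix $A\in\mathbb R^{D\times d}$, with any $D$, whose $j$th column has norm at most $2$. For independent $x\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,I_D)$, generate $(z,y)$ by
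$$z=x+\theta A^\top g,\qquad\mathbb E[y\mid x,g]=\operatorname{clip}(\theta x_j).$$
Let $\mathcal G_d$ be the class of the resulting pairs of laws of $z$ given $y=\pm1$. The pooled law is Gaussian with unknown covariance, and the two means differ only in coordinate $j$. In this example $J$ is not constant, but decays only polylogarithmically.

**Theorem 4.** *There are absolute constants $\alpha_0,c>0$ such that, for large $d$:*

*(a) Some test with $n=O(\log^3d)$ has level $1/4$ under every null and power at least $3/4$ on $\mathcal G_d$. Moreover $nJ\le\log d+O(\sqrt{\log d})$ on $\mathcal G_d$.*

*(b) If $\alpha\le\alpha_0$ and $N^2(N+U)\le cd^2$, then every blind MMD test of level $\alpha$ has type II error at least $c/N$ against some pair in $\mathcal G_d$.*

Take $\alpha=\alpha_0$ and $\beta=1/d$. Theorem 2 succeeds when $U\ge N\ge d^{1/2+o(1)}$ and $N^2U\ge d^{2+o(1)}$. By (b), every blind MMD test with $U\ge N$ and $N^2U\le cd^2/2$ fails. So the second exponent in (2) cannot be lowered either, and without extra data the required sample size is $d^{2/3+o(1)}$.

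This argument uses a polynomially small $\beta$. For fixed $\beta$ and $U=N$, our results place the worst-case exponent between $1/2$ and $2/3$ and do not determine it.

## 4 The Power of Distance Correlation with Blind Distances

In independence testing we observe pairs $(x_i,w_i)$, $1\le i\le N$. A *product test* computes an $N\times N$ matrix $K$ from the $x_i$ and a matrix $L$ from the $w_i$. It then runs the permutation test on $\sum_{i,j}K_{ij}L_{ij}$. The two maps are arbitrary and measurable, except that reordering the $w_i$ must reorder the rows and columns of $L$ accordingly. This covers biased and unbiased dCor, and HSIC with kernels tuned on the respective marginal samples.

Let $(x,w)$ be jointly Gaussian, with standard marginals on $\mathbb R^d$ and $\operatorname{Cov}(x,w)=d^{-1/2}I$. Its mutual information tends to $1/2$, and its covariance $\Sigma$ has $\|\Sigma-I\|_F^2=2$. It is therefore fair by the criteria of Reddi et al. [2014].

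**Theorem 5.** *Let $d\ge2$. Against this alternative, the level $\alpha$ permutation test on $\sum_i\langle x_i,w_i\rangle$ has power at least $1-\beta$ once $N\ge C/(\alpha\beta)$. For every $\eta\in(0,1)$, every level $\alpha$ product test has power at most*
$$\alpha+4\eta+C\sqrt{\frac{N^2(N+\log(1/\eta))}{d}}.$$

Product tests thus have asymptotic power at most $\alpha$ when $N=o(d^{1/3})$, even when designed for this one alternative. We do not claim that $1/3$ is sharp. The proof compresses $K$ into a short message, as in Kremer et al. [1999], and then limits what a short message reveals about weak correlations, as in Hadar et al. [2019].

## 5 Conclusion

A blind MMD test can replace any two-sample test, and the multiplicative cost depends on the information that the test consumes and not otherwise on the dimension. If the MMD decays for every bounded blind kernel, then every test is affected by the dimension. Distance correlation is different, since its product form can fail on problems that are easy in every dimension.

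Our kernel is built from the test it replaces, and we make no claim that it is cheap to compute. The exact exponent at a fixed type II error without extra unlabeled data remains open.

## References

B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.

F. Biggs, A. Schrab, and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

V. de la Peña. Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 1992.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. *JMLR*, 2023.

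E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

O. Hagrass, B. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.

Z. Harchaoui, F. Bach, and E. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. *NeurIPS*, 2007.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 2022.

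P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

E. Malach, P. Kamath, E. Abbe, and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021.

A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.

A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

S. Reddi, A. Ramdas, B. Póczos, A. Singh, and L. Wasserman. Kernel MMD, the median heuristic and distance correlation in high dimensions. arXiv:1406.2083v1, 2014.

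G. Székely and M. Rizzo. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 2014.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 2023.

C. Zhu, X. Zhang, S. Yao, and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. *Annals of Statistics*, 2020.

# Appendix

## A Proof of Lemma 1 and Theorem 1

*Proof.* Draw $a\sim m^n$ and attach conditionally independent labels $y_1,\dots,y_n$. Under $\mathbb P_0$ they are uniform, and under $\mathbb P_1$ they have means $u(a_t)$. Put
$$\Phi_t=\mathbb E_\varepsilon\,\phi(a;y_1,\dots,y_t,\varepsilon_{t+1},\dots,\varepsilon_n)\in[0,1],\qquad G_t=g_{t,y_{<t}}(a_t).$$
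Then $\Phi_t=\Phi_{t-1}+y_tG_t$, and both $\Phi_{t-1}$ and $G_t$ are functions of $(a,y_{<t})$. The function $g_{t,w}$ does not depend on $a_t$, so averaging over $a_t$ is the same as integrating its argument against $m$.

*Step 1: the sum of squares.* Telescoping $(\Phi_t-\frac12)^2$ gives
$$\sum_tG_t^2\le\tfrac14-\sum_t(2\Phi_{t-1}-1)y_tG_t .$$
Under $\mathbb P_0$ the last sum has mean zero. Hence $n\,\mathbb E\operatorname{tr}S_a=\mathbb E_0\sum_t G_t^2\le1/4$. Under $\mathbb P_1$, using (1),
$$\mathbb E_1\sum_tG_t^2\le\tfrac14+\mathbb E_1\sum_t|u(a_t)G_t|\le\tfrac14+s+\tfrac12\mathbb E_1\sum_tG_t^2 .$$
Therefore $\mathbb E_1\sum_tG_t^2\le3s$.

*Step 2: stopping the likelihood ratio.* Let $L_t=\prod_{i\le t}(1+y_iu(a_i))$, and let $T$ be the first $t$ with $L_t>B$, or $\infty$ if there is none. Under $\mathbb P_1$ the increments of $\log L_t$ are i.i.d. with mean $J$. Their second moment is at most $\int u^2dm\le2J$, because $x\log^2x\le(x-1)^2$ for $x\ge0$. Kolmogorov's maximal inequality gives $\mathbb P_1(T\le n)\le2s/(9s)<1/4$.

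Since $\phi$ detects the pair, $\mathbb E_1[\Phi_n-\Phi_0]\ge1/2$. Consequently
$$\sum_t\mathbb E_1\big[1_{\{T\ge t\}}u(a_t)G_t\big]=\mathbb E_1[\Phi_{T\wedge n}-\Phi_0]\ge\tfrac14.\tag{3}$$

*Step 3: the vector $v_a$.* Let $\omega_t(w)$ be the value of $L_{t-1}1_{\{T\ge t\}}$ when $y_{<t}=w$. It depends on $a$ only through $a_{<t}$. With $\mathbb E_w$ the uniform average, $0\le\omega_t\le B$ and $\mathbb E_w\omega_t\le1$. Set
$$(v_a)_{t,w}=\sqrt{n2^{1-t}}\,\omega_t(w).$$
Then $\|v_a\|^2=n\sum_t\mathbb E_w\omega_t^2\le n^2B$, and
$$\langle v_a,\psi_a(z)\rangle=\sum_t\mathbb E_w[\omega_t(w)g_{t,w}(z)].$$
Multiplying by $u(z)$ and integrating over $z$ and $a$ shows that $\mathbb E\langle v_a,\Delta_a\rangle$ is the left side of (3). By Cauchy–Schwarz,
$$\langle v_a,\psi_a(z)\rangle^2\le n\sum_t\mathbb E_w[\omega_t(w)g_{t,w}(z)^2].$$
Integrating gives $\mathbb E\,v_a^\top S_av_a\le n\,\mathbb E_1\sum_t G_t^2\le3ns$. This proves Lemma 1.

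Finally, $\mathrm{MMD}^2_{k_a}=16\|\Delta_a\|^2$, and Lemma 1 gives $1/16\le n^2B\,\mathbb E\|\Delta_a\|^2$. This proves Theorem 1. □

## B The Power of a Fixed Kernel

We use a pairing argument as in Kim et al. [2022]. Call the labels *balanced* if $h=\min(N_+,N_-)\ge N/3$. This fails with probability at most $2e^{-N/18}$.

Choose distinct indices $b_1,\dots,b_h$ with label $1$ and distinct indices $b'_1,\dots,b'_h$ with label $-1$, uniformly at random. Let
$$H_{ij}=K_{b_ib_j}+K_{b'_ib'_j}-K_{b_ib'_j}-K_{b'_ib_j}.$$
For any symmetric $K$,
$$\mathrm{MMD}_u^2=\mathbb E_{b,b'}\frac{1}{h(h-1)}\sum_{i\ne j}H_{ij}.\tag{4}$$
If the labels are first permuted by a uniform $\pi$, then $(b,b')$ is a uniform tuple of $2h$ distinct indices. Swapping $b_i$ with $b'_i$ preserves this law and changes the sign of row and column $i$ of $H$. Jensen's inequality therefore gives, for $r\ge1$ and independent signs $\varepsilon_i$,
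$$\mathbb E_\pi|\mathrm{MMD}_u^2(\pi)|^r\le\mathbb E_{b,b',\varepsilon}\Big|\frac1{h(h-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_jH_{ij}\Big|^r.\tag{5}$$

**Proposition 1.** *Let $\alpha,\beta\in(0,1/2]$ and $\ell=\log(1/(\alpha\beta))$. Suppose that $\|\xi\|\le1$, and that $\Gamma=\int\xi\otimes\xi\,dm$ has $\|\Gamma\|\le\lambda$ and $\operatorname{tr}\Gamma\le\tau$, where $\tau\ge\max(\lambda,1/N)$. The level $\alpha$ permutation test with this kernel has power at least $1-\beta/2$ if*
$$\mathrm{MMD}^2\ge C\ell^2\Big(\frac{\sqrt{\lambda\tau}}N+\frac1{N^2}\Big).$$

*Proof.* Since $\mathrm{MMD}^2\le4$, the hypothesis forces $N\ge\sqrt C\ell/2$. For large $C$, the labels are therefore balanced except with probability $\beta/4$. Condition on balanced labels, and put
$$r=\log\frac8{\alpha\beta},\qquad E=r^2\Big(\frac{\sqrt{\lambda\tau}}N+\frac1{N^2}\Big).$$

Decoupling [de la Peña, 1992] and Theorem 3.2 of Giné et al. [2000] give the following bound. For independent bounded mean-zero vectors $\eta_i$ and $r\ge2$,
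$$\Big\|\sum_{i\ne j}\langle\eta_i,\eta_j\rangle\Big\|_r\le Cr^2\Big[\Big(\sum_{i\ne j}\mathbb E\langle\eta_i,\eta_j\rangle^2\Big)^{1/2}+\max_i\Big\|\sum_{j\ne i}\mathbb E[\langle\eta_i,\eta_j\rangle^2\mid\eta_i]\Big\|_\infty^{1/2}+\max_{i\ne j}\|\langle\eta_i,\eta_j\rangle\|_\infty\Big].$$
Suppose that there are $h$ vectors, with $\|\eta_i\|\le4$ and $\mathbb E\,\eta_i\otimes\eta_i\preceq8\Gamma$. Since $N\tau\ge1$, we obtain
$$\Big\|\sum_{i\ne j}\langle\eta_i,\eta_j\rangle\Big\|_r\le Cr^2\big(N\sqrt{\lambda\tau}+\sqrt{N\lambda}+1\big)\le CN^2E.\tag{6}$$

*The permuted statistic.* Given the indices in (5), the vectors $\eta_i=\varepsilon_i(\xi(z_{b_i})-\xi(z_{b'_i}))$ meet these conditions, because $p,q\le2m$. So the permuted statistic has $L^r$ norm at most $CE$, jointly over the data and $\pi$. By two applications of Markov's inequality, with probability at least $1-e^{-r}/\alpha=1-\beta/8$, at most a fraction $\alpha$ of permutations give a value of $eCE$ or more.

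*The observed statistic.* Let $\delta=\mathbb E_p\xi-\mathbb E_q\xi$. For fixed indices in (4), write $\xi(z_{b_i})-\xi(z_{b'_i})=\delta+\eta_i$. The corresponding term is
$$\|\delta\|^2+\frac2h\sum_i\langle\delta,\eta_i\rangle+\frac1{h(h-1)}\sum_{i\ne j}\langle\eta_i,\eta_j\rangle .$$
By Bernstein's inequality, the middle term has $L^r$ norm at most $C\|\delta\|(\sqrt{r\lambda/N}+r/N)\le C\|\delta\|\sqrt E$. The last term is covered by (6). By Minkowski's and Markov's inequalities, with probability at least $1-e^{-r}$,
$$\mathrm{MMD}_u^2\ge\|\delta\|^2-C\big(\|\delta\|\sqrt E+E\big).$$
This exceeds the permutation bound when $\|\delta\|^2/E$ is larger than an absolute constant, which the hypothesis ensures. The three failure probabilities sum to at most $\beta/2$. □

## C Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\ell=\log(1/(\alpha\beta))$, and set
$$R=\Big\lceil512s^2\log\frac4\beta\Big\rceil,\quad\tau=\frac{128s^2}n,\quad\lambda_0=\frac1{nB},\quad\lambda=\max\Big\{\lambda_0,\frac{C_1s\ell}U\Big\}.$$
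We choose the absolute constant $C_1$ first and $C_0$ afterwards. For large $C_0$, condition (2) gives $nR\le U/2$ and $\lambda\le1/n$.

*The kernel.* Use $nR$ unlabeled points to form $R$ independent blocks of anchors. For each block $a$, let $\hat S_a$ be the average of $\psi_a\psi_a^\top$ over the remaining $U'\ge U/2$ unlabeled points. Keep the block if $\operatorname{tr}\hat S_a\le2\tau$. The kernel has feature map
$$\xi(z)=\sqrt{\lambda/R}\ \bigoplus_{a\text{ kept}}(\hat S_a+\lambda I)^{-1/2}\psi_a(z).$$
This rule does not involve $(p,q)$, and $\|\xi\|\le1$.

*Step 1: some block is good.* Let $F_a=\Delta_a^\top(S_a+\lambda_0I)^{-1}\Delta_a$. Lemma 1 and Cauchy–Schwarz give
$$\tfrac1{16}\le\mathbb EF_a\cdot\mathbb E\,v_a^\top(S_a+\lambda_0I)v_a\le4ns\,\mathbb EF_a .$$
Also $\langle x,\Delta_a\rangle^2\le x^\top S_ax\int u^2dm$ for every $x$, so $F_a\le2s/n$. Hence $F_a\ge1/(128ns)$ with probability at least $1/(256s^2)$.

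By Markov's inequality, $\operatorname{tr}S_a>\tau$ with probability at most $1/(512s^2)$. Call a block *good* if $F_a\ge1/(128ns)$ and $\operatorname{tr}S_a\le\tau$. Each block is good with probability at least $1/(512s^2)$, so some block is good except with probability $\beta/4$.

*Step 2: the covariance estimates.* Condition on the anchors. We claim that, except with probability $\beta/4$, every block satisfies:

(i) if $\operatorname{tr}S_a\le\tau$ it is kept, and if $\operatorname{tr}S_a>4\tau$ it is not;

(ii) if $\operatorname{tr}S_a\le4\tau$, then $\frac12(S_a+\lambda I)\preceq\hat S_a+\lambda I\preceq\frac32(S_a+\lambda I)$.

For one block, the scalar Chernoff bounds show that (i) fails with probability at most $e^{-U'\tau/3}\le e^{-U'\lambda/3}$.

For (ii) we use the matrix Bernstein inequality with intrinsic dimension [Tropp, 2015, Chapter 7]. If the $X_i$ are independent, symmetric and mean zero, with $\|X_i\|\le M$ and $\sum\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+M/3$,
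$$\mathbb P\Big(\Big\|\sum_i X_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Mt/3}\Big).$$
For the $U'$ unlabeled points $z_i$, let $x_i=(S_a+\lambda I)^{-1/2}\psi_a(z_i)$, $P=\mathbb Ex_ix_i^\top\preceq I$ and $X_i=(x_ix_i^\top-P)/U'$. We may take $M=1/(\lambda U')$ and $V=M(P+ff^\top)$ for any unit vector $f$. Then $M\le\|V\|\le2M$ and $\operatorname{tr}P\le4\tau/\lambda_0=512s^2B$.

With $t=1/2$, (ii) fails with probability at most $8(1+512s^2B)e^{-\lambda U'/18}$. Since $\lambda U'\ge C_1s\ell/2$ and $\log(Rs^2B/\beta)\le Cs\ell$, a union bound proves the claim for large $C_1$.

*Step 3: signal and noise.* Assume the events of Steps 1 and 2. Each diagonal block of $\Gamma=\int\xi\xi^\top dm$ has norm at most $2\lambda/R$ and trace at most $4\tau/R$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $\|\Gamma\|\le2\lambda$ and $\operatorname{tr}\Gamma\le4\tau$.

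The matrix $\lambda(S_a+\lambda I)^{-1}$ increases with $\lambda$. A good block $a$ is kept, so (ii) gives
$$\mathrm{MMD}^2\ge\frac{4\lambda}R\Delta_a^\top(\hat S_a+\lambda I)^{-1}\Delta_a\ge\frac{8\lambda_0F_a}{3R}\ge\frac c{s^3\ell n^2B}.$$
Apply Proposition 1 with parameters $2\lambda$ and $4\tau$, conditionally on the unlabeled data. The value it requires, divided by this lower bound, is at most
$$C\Big[\frac{s^4\ell^3n\sqrt B}N+\frac{s^{9/2}\ell^{7/2}n^{3/2}B}{N\sqrt U}+\frac{s^3\ell^3n^2B}{N^2}\Big].$$
By (2) this is at most $C(C_0^{-1}+C_0^{-3/2}+C_0^{-2})$, which is below $1$ for large $C_0$. The total failure probability is at most $\beta/4+\beta/4+\beta/2$. □

*Proof of Corollary 1.* Since $J\le\log2$, Theorem 1 with $s=n$ shows that 1 implies 2.

Given 2, average the kernels $k_a$ over $R$ independent blocks. The resulting $\mathrm{MMD}^2$ is an average of i.i.d. variables in $[0,4]$ with mean at least $\delta$. It exceeds $\delta/2$ with probability at least $1-\beta/2$, for some $R$ depending only on $\delta$ and $\beta$. Proposition 1 with $\lambda=\tau=1$ now gives 3.

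Finally, 3 implies 1 with $n=N+U$, by discarding $U$ labels. □

## D Proof of Theorem 3

*Proof.* Every pair has pooled law $m=m_0^{\otimes d}$. For pair $j$, the function $u$ is $u_j(z)=u_0(z_j)$, where $u_0=d(p_0-q_0)/d(p_0+q_0)$.

(a) Let $L^{(j)}=\prod_i(1+y_iu_0(z_{ij}))$, and reject if $\max_jL^{(j)}\ge4d$. Under any null each $L^{(j)}$ has mean one, so the level is at most $1/4$. Under pair $j$, $\log L^{(j)}$ has mean $nJ_0$ and variance at most $2nJ_0$, as in Appendix A. By Chebyshev's inequality, the power is at least $7/9$ once $nJ_0-3\sqrt{nJ_0}\ge\log(4d)$.

(b) The $u_j$ are orthogonal in $L^2(m)$, with squared norms at most $2J_0$. Bessel's inequality gives
$$\sum_j\mathrm{MMD}^2_k(p_j,q_j)=4\sum_j\Big\|\int\xi u_j\,dm\Big\|^2\le8J_0\int\|\xi\|^2dm\le8J_0 .$$

(c) Draw the $N+U$ points from $m$, together with any randomness used by the rule. These determine the set $\mathcal A\subseteq\{\pm1\}^N$ of label vectors that lead to rejection. Its uniform measure is at most $\alpha$.

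The test rejects exactly when $\mathrm{MMD}_u^2>t_{N_+}$, for thresholds $t_0,\dots,t_N$ determined by $K$. (When a group has fewer than two points, set both sides to zero.) For fixed $y$, this inequality is linear in $(K,t_0,\dots,t_N)$. So $\mathcal A$ always belongs to one fixed class of sets, of VC dimension at most $CN^2$.

Given the points, draw label vectors $y^{(1)},\dots,y^{(d)}$ independently, with $y^{(j)}$ following pair $j$. The vector $y^{(j)}$ uses only the $j$th coordinates of the points. Hence the $y^{(j)}$ are unconditionally independent and uniform.

The average power is $\mathbb E\,\frac1d\sum_j1\{y^{(j)}\in\mathcal A\}$. For $d$ independent draws and a class of VC dimension $v$, the expected largest deviation of empirical from true measure is at most $C\sqrt{v/d}$ [Vershynin, 2018, Section 8.3]. The average power is therefore at most $\alpha+CN/\sqrt d$. □

## E Proof of Theorem 4

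Let $\tilde K$ be the U-centered version of $K$ [Székely and Rizzo, 2014]. It has zero diagonal and entries $K_{ik}-r_i-r_k$ elsewhere, with the $r_i$ chosen to make every row sum zero. Put $Q=y^\top\tilde Ky/\|\tilde K\|_F$, or $Q=0$ if $\tilde K=0$. Then $|Q|\le N$.

**Proposition 2.** *There are absolute constants $c_0,\alpha_1>0$ such that, if $N\ge6$, the labels are balanced and $\alpha\le\alpha_1$, then rejection implies $Q\ge c_0$.*

*Proof.* Replacing $K$ by $\tilde K$ does not change $\mathrm{MMD}_u^2$. If $\tilde K=0$ the test accepts, so assume that $\|\tilde K\|_F=1$.

Because the row sums vanish, each of the two within-group sums of $\tilde K$ equals $Q/4$, and the between-group sum equals $-Q/4$. Thus $\mathrm{MMD}_u^2=\gamma Q$, where $\gamma$ depends only on the group sizes and lies between $c/N^2$ and $C/N^2$.

Under a uniform permutation of the labels, $\mathbb EQ=0$. Let $\pi_k$ be the probability that $k$ given indices all get label $1$. Over two ordered pairs of indices, the products $\tilde K_{ik}\tilde K_{i'k'}$ sum to $2$, $-4$ and $2$ when the pairs share two, one and no indices. Therefore
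$$\mathbb EQ^2=32(\pi_2-2\pi_3+\pi_4)=\frac{32N_+(N_+-1)N_-(N_--1)}{N(N-1)(N-2)(N-3)}\ge c .$$
In (5) applied to $\tilde K$, we have $\sum_{i\ne j}H_{ij}^2\le4$. Bonami's inequality, $\|f\|_4\le3\|f\|_2$ for quadratic polynomials in independent signs, then gives $\mathbb EQ^4\le C$.

By Hölder's inequality, $\mathbb E\max(Q,0)=\mathbb E|Q|/2\ge c$. The Paley–Zygmund inequality yields $\mathbb P(Q\ge c_0)>\alpha_1$ for suitable constants. An observed $Q<c_0$ therefore has p-value above $\alpha_1$. □

*Proof of Theorem 4(a).* By data processing and the series for $J$, we have $J\le\theta^2/2+3\theta^4$. Let $t=\sqrt{2\log(4d)}$ and $n=\lceil(t+5)^2/\theta^2\rceil$. This gives the stated bounds on $n$ and $nJ$.

Reject if $\sum_iy_iz_{il}>t(\sum_iz_{il}^2)^{1/2}$ for some coordinate $l$. Hoeffding's inequality, applied given the points, shows that the level is at most $1/4$ under any null.

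Under the alternative, Gaussian integration by parts gives $\mathbb E\,yz_j=\theta\,\mathbb P(|x_j|<1/\theta)\ge\theta(1-\theta^2)$. Also $z_j$ is centered Gaussian with variance at most $1+4\theta^2\le2$. By Chebyshev's inequality, with probability at least $3/4$,
$$\sum_iy_iz_{ij}\ge n\theta(1-\theta^2)-4\sqrt n,\qquad\sum_iz_{ij}^2\le n(1+4\theta^2)+8\sqrt n .$$
The normalized sum is then at least $\theta\sqrt n-4-o(1)>t$. □

*Proof of Theorem 4(b).* Put $M=N+U$ and $D=2M+6$. Draw $j$ uniformly, and independently draw $A$ with i.i.d. $\mathcal N(0,1/D)$ entries. By the chi-squared tail bound, the resulting pair lies in $\mathcal G_d$ except with probability $e^{-D/2}\le e^{-N}$. We show that $\mathbb EQ$ is small under this prior.

Stack the $M$ points as rows, so that $Z=X+\theta GA$, where $X$ and $G$ have independent standard normal entries. Let
$$W=GG^\top/D,\qquad\Sigma=I+\theta^2W,\qquad\Omega=\Sigma^{-1}\frac{ZZ^\top}d\Sigma^{-1}-\Sigma^{-1}.$$

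*Step 1: the label correlations.* Given $G$, the columns of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors. Given $(G,Z)$, column $l$ of $X$ has mean $\Sigma^{-1}Z_{\cdot l}$ and covariance $I-\Sigma^{-1}$. For $i\ne k$ it follows that
$$\mathbb E\Big[\frac1d\sum_lX_{il}X_{kl}\ \Big|\ G,Z\Big]=\Omega_{ik}.$$
For two labeled points, averaging over $j$ gives
$$\mathbb E[y_iy_k\mid X,G,A]=\frac1d\sum_l\operatorname{clip}(\theta X_{il})\operatorname{clip}(\theta X_{kl}).$$
Removing the clipping changes this by at most $Ce^{-1/(8\theta^2)}\le1/d$ in $L^2$, for large $d$. Hence
$$\big\|\mathbb E[y_iy_k\mid Z]-\theta^2\,\mathbb E[\Omega_{ik}\mid Z]\big\|_2\le1/d.\tag{7}$$

*Step 2: integration by parts.* For positive definite $W$, the joint density of $(W,Z)$ is proportional to
$$(\det W)^{(D-M-1)/2}e^{-D\operatorname{tr}W/2}\,(\det\Sigma)^{-d/2}e^{-\operatorname{tr}(\Sigma^{-1}ZZ^\top)/2}.$$
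Its logarithmic derivative in the coordinate $W_{ik}=W_{ki}$ is
$$(D-M-1)(W^{-1})_{ik}+d\,\theta^2\Omega_{ik},$$
which is integrable. With the other coordinates fixed, $W_{ik}$ ranges over a bounded interval. At its endpoints $\det W=0$, so the density vanishes there. The logarithmic derivative therefore has conditional mean zero given $Z$. That is,
$$d\,\theta^2\,\mathbb E[\Omega_{ik}\mid Z]=-(D-M-1)\,\mathbb E[(W^{-1})_{ik}\mid Z].$$
The inverse Wishart moment formula gives
$$\mathbb E\big[(W^{-1})_{ik}^2\big]=\frac{D^2}{(D-M)(D-M-1)(D-M-3)}.$$
Since $D-M-3=D/2$, the right side of the preceding identity has $L^2$ norm at most $\sqrt{2D}$. Together with (7), this yields $\|\mathbb E[y_iy_k\mid Z]\|_2\le C\sqrt M/d$.

*Step 3: conclusion.* The matrix $\tilde K$ has zero diagonal and depends only on $Z$ and independent randomness. By Cauchy–Schwarz,
$$\mathbb EQ\le\Big(\sum_{i\ne k\le N}\|\mathbb E[y_iy_k\mid Z]\|_2^2\Big)^{1/2}\le\frac{CN\sqrt{N+U}}d\le\frac{c_0}2,$$
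provided that the constant $c$ in the hypothesis is small.

Let $\epsilon$ be the probability that the test accepts or the labels are unbalanced. Proposition 2 and $Q\ge-N$ give $\mathbb EQ\ge c_0(1-\epsilon)-N\epsilon$. Thus $\epsilon\ge c_0/(2(N+c_0))$. Subtracting $2e^{-N/18}+e^{-N}$ shows that some pair in $\mathcal G_d$ has type II error at least $c/N$, whenever $N$ exceeds an absolute constant $N_0\ge6$.

Finally, take $\alpha_0<\min(\alpha_1,2^{-N_0})$. For $N\le N_0$ the p-value is at least $2^{-N}$, so the test never rejects. □

## F Proof of Theorem 5

*Proof.* Under the alternative, $(N\sqrt d)^{-1}\sum_i\langle x_i,w_i\rangle$ has mean $1$ and variance at most $2/N$. After a uniform permutation of the $w_i$, its second moment is at most $C/N$. Indeed, the only nonzero cross terms come from pairs of fixed points and from transpositions, and the expected number of these is bounded. Chebyshev's and Markov's inequalities give the first claim.

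For a product test, write $\mathbb P_1$ for the alternative and $\mathbb P_0$ for independence with the same marginals. Let $\mathbf x,\mathbf w$ be the two samples. For a uniform permutation $\pi$, put $V_{ij}=L_{\pi(i)\pi(j)}-L_{ij}$. The law $\mu$ of $V$ is the same under $\mathbb P_0$ and $\mathbb P_1$. The p-value is $\mathsf p=\mathbb P_\pi(\langle K,V\rangle\ge0)$, and $\mathbb P_0(\mathsf p\le t)\le t$ for all $t$.

Homogeneous halfspaces in dimension $r=N^2$ have VC dimension at most $r$. By Haussler [1995], for $\eta'\in(0,1)$ there is a list of at most $e(r+1)(2e/\eta')^r$ such halfspaces with the following property: every other one differs from a listed one on a set of $\mu$-measure at most $\eta'$.

Take $\eta'=\eta^34^{-N}$. Let $K^\circ$ be the normal of the first listed halfspace that approximates the halfspace of $K$ in this sense, and let $\mathsf p^\circ=\mathbb P_\pi(\langle K^\circ,V\rangle\ge0)$. Then $K^\circ$ is a function of $\mathbf x$, and $\mathsf p^\circ$ is a function of $(K^\circ,\mathbf w)$.

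Under $\mathbb P_0$ we have $\mathbb E_0|\mathsf p-\mathsf p^\circ|\le\eta'$, so $\mathbb P_0(|\mathsf p-\mathsf p^\circ|>\eta)\le\eta^24^{-N}$. Also
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=(1-1/d)^{-dN}\le4^N.$$
By Cauchy–Schwarz, $\mathbb P_1(|\mathsf p-\mathsf p^\circ|>\eta)\le\eta$.

The Gaussian logarithmic Sobolev inequality implies that the channel $\mathbf x\mapsto\rho\mathbf x+\sqrt{1-\rho^2}\,\mathbf g$, with $\mathbf g$ standard normal, contracts KL divergence to the standard Gaussian by the factor $\rho^2$. Apply this with $\rho^2=1/d$ to the conditional laws of $\mathbf x$ given $K^\circ$. Under $\mathbb P_1$, the mutual informations then satisfy
$$I(K^\circ;\mathbf w)\le\frac{I(K^\circ;\mathbf x)}d\le\frac{CN^2(N+\log(1/\eta))}d .$$
By Pinsker's inequality, the laws of $(K^\circ,\mathbf w)$ under $\mathbb P_1$ and $\mathbb P_0$ are within total variation distance $\zeta=\sqrt{I(K^\circ;\mathbf w)/2}$. Therefore
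$$\mathbb P_1(\mathsf p\le\alpha)\le\mathbb P_0(\mathsf p^\circ\le\alpha+\eta)+\eta+\zeta\le\mathbb P_0(\mathsf p\le\alpha+2\eta)+2\eta+\zeta\le\alpha+4\eta+\zeta.\qquad\square$$
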